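# Bilevel optimization: on the generic Lipschitz structure of the feasible set in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible set $M$ of an optimistic bilevel problem consists of the pairs $(x,y)$ in which $y$ is a global minimizer of an inequality constrained problem $L(x)$. Jongen and Shikhman determined its generic structure for one-dimensional $x$. We treat all dimensions, for sufficiently smooth data and without convexity or constraint qualifications. Under their compactness condition, $M$ is generically bi-Lipschitz equivalent, near every point of its closure, to a member of a finite list of semialgebraic sets. The list, which is not explicit, depends only on the dimensions and the number of constraints. Under a further condition that keeps lower level minimizers from escaping to infinity, $M$ is globally stable for an open and dense set of data: a small perturbation moves $M$ by a bi-Lipschitz homeomorphism whose distance from the identity is bounded by a weighted norm of the perturbation. With $C^1$-diffeomorphisms, this stability statement fails for three-dimensional $x$.

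**Keywords** Bilevel programming · Parametric optimization · Genericity · Structural stability · Lipschitz stratification

**Mathematics Subject Classification** 90C31 · 90C33 · 58K25

## 1 Introduction

We study the optimistic bilevel problem with lower level

$$L(x):\quad \min_y\ g(x,y)\quad\text{s.t.}\quad h_j(x,y)\ge 0,\quad j=1,\dots,p, \tag{1}$$

and upper level

$$U:\quad \min_{(x,y)}\ f(x,y)\quad\text{s.t.}\quad y\in\operatorname{Argmin}L(x). \tag{2}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, with $n,m\ge1$ and $p\ge0$. The lower level data $F=(g,h_1,\dots,h_p)$ determine the bilevel feasible set

$$M=M(F):=\{(x,y)\mid y\in\operatorname{Argmin}L(x)\}.$$

For $n=1$, Jongen and Shikhman [13, Theorems 4.1, 4.2] showed that generically $M$ has one of six local forms at each of its points. Their proof rests on the five types of generalized critical points from [11]. They work in the class $\mathcal O$ of data for which

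$$\{(x,y)\mid |x-\bar x|\le1,\ g(x,y)\le c,\ h(x,y)\ge0\}\ \text{ is compact for all }\bar x,\ c. \tag{3}$$

For larger $n$ they regard the classification of singularities as an obstruction to describing $M$ at all points [13, Sect. 5].

Our goal is to show that this obstruction disappears in the bi-Lipschitz category. For global statements we use the class $\mathcal O_*\subset\mathcal O$ of data such that, for every $\bar x$,

$$\begin{gathered}h(\bar x,y)>0\ \text{ for some }y,\quad\text{or}\\ \text{the feasible sets of }L(x),\ x\text{ near }\bar x,\text{ are uniformly bounded.}\end{gathered} \tag{4}$$

For data of class $C^r$ with $r\ge r_0(n,m,p)$, we prove the following.

- Generically in $\mathcal O$, near every point of $\overline M$, the set $M$ is a transversal preimage of one of finitely many fixed semialgebraic sets. In $\mathcal O_*$ this holds on an open and dense set $\mathcal F$ (Theorem 4.1).
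- At such points $M$ has only finitely many local forms, up to ambient bi-Lipschitz homeomorphisms (Theorem 4.2).
- For data in $\mathcal F$, the whole set $M$ is bi-Lipschitz stable, with a linear estimate in terms of the perturbation. The projection of $M$ to the $x$-space is topologically stable (Theorem 4.3).

Stability in [13] means openness of a property of the data. Theorem 4.3 gives an equivalence between the feasible sets themselves. The set $M$ need not be closed, and the Mangasarian–Fromovitz Constraint Qualification may fail. On the other hand, we need more smoothness than [13], and our list is not explicit.

Among earlier generic results, [4] treats an unconstrained lower level with $m=1$, and [14] proves partial calmness for $n=1$. Nonclosedness and bifurcation effects are discussed in [5]. Recently, [10] showed that the usual lower level regularity conditions are prevalent for almost every $x$, but not for every $x$. Our results include the exceptional parameters. Without genericity, smooth bilevel problems are as hard as general lower semicontinuous minimization [2].

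In singularity theory, the closest results are Looijenga's topological stability theorem for families of functions [15] and Matov's topological classification of maximum functions [17]. For few parameters there are classifications of constrained minimum functions [3] and of constraint mappings [7]. Our strategy, transversality to a stratified finite-dimensional model, is that of Thom and Mather (cf. [6]). We combine it with Tougeron's methods [23] and with the Lipschitz stratifications of Mostowski [18] and Parusiński [20, 21]. To our knowledge, neither a finite classification nor global stability of generic sets $M$ was known in arbitrary dimension.

Section 2 contains two examples that explain the form of our statements. In Sect. 3 we construct polynomial models of the lower level. The main results are proved in Sect. 4, and Sect. 5 lists what remains open.

We write $w=(x,y)$, $\pi(x,y)=x$ and $F_x=F(x,\cdot)$. For a ball $V$, the concentric *closed* ball with $\lambda$ times its radius is $\lambda V$. The norm $\|\cdot\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant. The space $C^r(\mathbb R^{n+m},\mathbb R^{1+p})$, $r\le\infty$, carries the strong topology $C^r_s$. It is a Baire space in which smooth maps are dense [8]. A set is generic if it contains a countable intersection of open dense sets. Both $\mathcal O$ and $\mathcal O_*$ are open, since for given data (3) and (4) are guaranteed by strict inequalities on a locally finite family of closed sets.

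## 2 Guiding examples

The first example shows why the points of $\overline M\setminus M$ must be controlled.

*Example 2.1* Let $n=m=p=1$, $\sigma(x)=\frac12\tanh x$, and

$$h(x,y)=(1-y^2)\big((y-3)^2-\sigma(x)\big).$$

Let $g$ be smooth, with $g=y^4+\sigma(x)y$ for $y\le\frac32$ and $g=y-10$ for $y\ge2$.

The unique minimizer of $L(x)$ is $(-\sigma(x)/4)^{1/3}$ for $x<0$, and $3-\sqrt{\sigma(x)}$ for $x\ge0$. It is of Type 1 for $x\ne0$ and of Type 4 for $x=0$. Thus $U$ is simple, in the sense of [13], at all feasible points.

Now subtract from $h$ an arbitrarily small nonnegative bump function centred at $(0,3)$. Then $L(0)$ becomes the minimization of $y^4$ on $[-1,1]$. The point $(0,0)$ becomes feasible, and $U$ is not simple there. So the openness assertion of [13, Theorem 4.1], read literally, needs an additional condition on $\overline M\setminus M$. The density assertion is not affected. □

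The second example shows that $C^1$-stability is not a dense property.

*Example 2.2* Let $n=3$, $m=2$, $p=5$, and $v_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5,1)$. Let $\ell(x,y)$ be the inverse of the linear isomorphism

$$\mathbb R^5\ni\lambda\mapsto\Big(\sum_j\lambda_jv_j,\ \lambda_1,\ \lambda_2\Big).$$

Put $y^0=(4,0)$ and $h_j=(1-\beta)\ell_j+\beta$, where the cutoff $\beta(y)$ equals $1$ near $y^0$ and is supported in $|y-y^0|<1$. Let $g(y)$ be smooth and coercive, equal to $-1$ for $|y|\le1$ and to $|y-y^0|^2$ for $|y-y^0|\le1$. These data lie in $\mathcal O_*$. Let $F$ be any sufficiently close data.

On $\{|x|<\frac12,\ |y|<1\}$ the map $h$ is a diffeomorphism with a unique zero $w_F$. Put $q=\pi\circ h^{-1}$, and let $Q$ be the image under $q$ of the nonnegative vectors in its domain. In the region $\{|x|<\frac12,\ |y-y^0|<1\}$, the set $M(F)$ is the graph of a nondegenerate minimizer $y(x)$ over the complement of $Q$.

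Let $C_\lambda$ be the image under $Dq(\lambda)$ of the tangent cone to $\mathbb R^5_+$ at $\lambda$. Since $q$ is a submersion, no nonzero vector of $\operatorname{int}C_\lambda$ is tangent at $q(\lambda)$ to the complement of $Q$. For $\lambda\ne0$ the cone $C_\lambda$ contains a line. The cone $C_0$ is pointed and has five edges. It is the tangent cone of $Q$ at $q(0)$, because $q_3(\lambda)-q_3(0)\ge\frac12\sum\lambda_j$ for $\lambda\ge0$. Hence $(q(0),y(q(0)))$ is the only point in the region at which the tangent cone of $M(F)$ is a 3-space with the interior of a solid pointed convex cone removed.

Consequently, a $C^1$-diffeomorphism that moves points by at most $\frac14$ and maps $M(F)$ onto $M(F')$, with $F'$ near $F$, induces a linear equivalence between the cones $C_0$ of $F$ and $F'$. Perturbing $Dh(w_F)$ moves the five edges through an open subset of the 10-dimensional manifold $(S^2)^5$. Orbits of $GL(3)$ have dimension at most 9. So for *every* such $F$ there are arbitrarily close $F'$ that admit no such diffeomorphism. □

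## 3 Polynomial models and global minimizers

### 3.1 Generic critical points

For a map $E=(g,h)$ of the variable $y$ alone, put

$$\Gamma_E(y)=\begin{pmatrix}Dg(y)&0\\ Dh(y)&\operatorname{diag}h(y)\end{pmatrix}\in\mathbb R^{(1+p)\times(m+p)},$$

and let $\Delta_l$ denote its minors of order $1+p$. We have $\operatorname{rank}\Gamma_E(y)\le p$ exactly if $Dg(y)$ and the $Dh_j(y)$ with $h_j(y)=0$ are linearly dependent. Feasible points with this property are the generalized critical (g.c.) points. They include all local minimizers.

In the space of real or complex 1-jets, the condition $\operatorname{rank}\Gamma\le p$ has codimension at least $m$. Indeed, with $i$ vanishing constraints its codimension is $i+\max(0,m-i)$. Similarly, failure of the linear independence constraint qualification (LICQ) has codimension $i+\max(0,m-i+1)\ge m+1$.

Let $A_d$ be the space of polynomial maps $P=(g_P,h_P):\mathbb R^m\to\mathbb R^{1+p}$ of degree at most $d$. Let $\mathbb R\{y\}$ be the ring of convergent power series, $\mathfrak m$ its maximal ideal, and $I(P)$ the ideal generated by the minors $\Delta_l$ of $\Gamma_P$. The set

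$$\Sigma_k=\{P\in A_{k+1}\mid \dim\mathbb R\{y\}/(I(P)+\mathfrak m^{k+1})>k\}$$

is algebraic, being given by a rank condition.

Suppose that the $(k+1)$-jet of a polynomial $P$ is not in $\Sigma_k$. Then $I(P)+\mathfrak m^j=I(P)+\mathfrak m^{j+1}$ for some $j\le k$, and Nakayama's lemma gives

$$\mathfrak m^k\subset I(P),\qquad \dim\mathbb R\{y\}/I(P)\le k. \tag{5}$$

The next argument follows Tougeron [23].

**Lemma 3.1** *The codimension of $\Sigma_k$ in $A_{k+1}$ tends to infinity with $k$.*

*Proof* By (5), truncation maps $\Sigma_l$ into $\Sigma_k$ for $l\ge k$. So the codimension is nondecreasing.

Fix $P\in A_{k+1}$, and let $G$ range over the complex polynomial maps having only terms of degrees $k+2$ and $k+3$. At each $y\in\mathbb C^m\setminus\{0\}$, the 1-jet of $G$ can be prescribed arbitrarily. Hence

$$\{(G,y)\mid y\ne0,\ \operatorname{rank}\Gamma_{P+G}(y)\le p\}$$

has dimension at most that of the space of all $G$. Its fibre is therefore finite for $G$ outside a proper algebraic set, and in particular for some real $G$. By the Nullstellensatz, $I(P+G)$ then has finite codimension. Thus $P+G\notin\Sigma_l$ for all large $l$.

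Apply this to one point of each irreducible component $Z$ of $\Sigma_k$. The preimage of $Z$ in $A_{l+1}$ is irreducible, and for large $l$ it meets $\Sigma_l$ in a proper algebraic subset. Hence $\operatorname{codim}\Sigma_l>\operatorname{codim}\Sigma_k$. □

From now on we fix $k\ge1$ with $\operatorname{codim}\Sigma_k>n+m$. To capture limits of global minimizers, we define

$$\omega(x)=\inf\{g(x,z)\mid h(x,z)>0\},\qquad \inf\emptyset=\infty,$$

$$K(x)=\{y\mid y\text{ is a g.c. point of }L(x),\ g(x,y)\le\omega(x)\}.$$

**Lemma 3.2** *For a dense set of smooth data $F$, the $(k+1)$-jet of $F_x$ at $y$ lies outside $\Sigma_k$ for all $(x,y)$, and $K(x)$ has at most $n+1$ points for all $x$.*

*Proof* The first property is generic by the jet transversality theorem.

A point $y\in K(x)$ satisfying LICQ is a limit of strictly feasible points, so $g(x,y)=\omega(x)$. Suppose $K(x)$ contains $s=n+2$ points, of which $l$ satisfy LICQ. These $l$ points share the same value of $g$. The corresponding $s$-fold 1-jet thus lies in a semialgebraic set of codimension at least

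$$(s-1)n+lm+(s-l)(m+1)+\max(l-1,0)\ \ge\ s(n+m)+1.$$

The multijet transversality theorem (cf. [12]) excludes this generically. □

### 3.2 A polynomial normal form

We use the division theorem with estimates ([16], [9, Sect. 7.5]). For $\nu\ge1$ there are linear operators $Q,R_0,\dots,R_{\nu-1}$ with smooth values such that

$$e(t)=\Big(t^\nu+\sum_{j<\nu}b_jt^j\Big)(Qe)(t,b)+\sum_{j<\nu}(R_je)(b)\,t^j$$

for smooth $e$ supported in $[-1,1]$, for $|t|\le1$, and for $b$ in a fixed ball about $0\in\mathbb R^\nu$. Each $C^i$-norm of $Qe$ and $R_je$ is bounded by a constant times some $C^{i'}$-norm of $e$, where $i'$ depends only on $i$ and $\nu$.

Put $\kappa=n+m+1$. The following lemma is a versality theorem in which the parameter is the problem itself.

**Lemma 3.3** *There is $d=d(n,m,p)\ge k+1$ with the following property, where $A:=A_d$. Let $B\subset\mathbb R^m$ be a closed ball and $\bar y\in\operatorname{int}B$. Let the $(k+1)$-jet of $\bar E\in C^d(B,\mathbb R^{1+p})$ at $\bar y$ lie outside $\Sigma_k$. Then, for every sufficiently small open ball $V$ centred at $\bar y$, there are an open neighborhood $\mathcal U$ of $\bar E$ and $C^\kappa$-maps with bounded derivatives*

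$$a:\mathcal U\to A,\qquad \varphi:\mathcal U\times V\to\mathbb R^m,\qquad \varphi(\bar E,\bar y)=0,$$

*such that for $E=(g,h)\in\mathcal U$ and $P=a(E)$:*

N1: *$\varphi(E,\cdot)$ is a diffeomorphism of $V$ onto an open set containing the closed unit ball.*

N2: *If $z=\varphi(E,y)$, then $g(y)=g_P(z)$ and $\operatorname{sign}h_j(y)=\operatorname{sign}h_{P,j}(z)$ for all $j$.*

N3: *Only finitely many $z$ with $|z|\le1$ satisfy $\operatorname{rank}\Gamma_P(z)\le p$.*

N4: *There is a linear automorphism $\iota_E$ of $A$ such that $Da(E)E'=\iota_EG$ whenever $G\in A$ and $E'=G(\cdot-\bar y)$ on $2V$.*

*Proof* We may assume $\bar y=0$. Let $\nu$ be the number of monomials in $y$ of degree less than $2k$.

*Step 1: choice of $d$.* Divide successively in $y_1,\dots,y_m$. The division operators are linear and continuous, so they commute with derivatives in the passive variables. For smooth $e$ supported in $[-1,1]^m$ we get

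$$e(y)=\sum_{i=1}^m\Big(y_i^\nu+\sum_{j<\nu}b_{ij}y_i^j\Big)(Q_ie)(y,b)+(Re)(b)(y). \tag{6}$$

Here $(Re)(b)$ is a polynomial of degree less than $\nu$ in each variable. Choose $d\ge\max(m\nu,k+1)$ such that the $C^\kappa$-norms of $Q_ie$ and $Re$ are bounded by a constant times $\|e\|_{C^d}$.

By continuity, (6) extends to the Banach space of $C^d$-maps $e:\mathbb R^m\to\mathbb R^{1+p}$ supported in $|y|\le\frac12$. Evaluation of $C^\kappa$-functions is a $C^\kappa$-map. Hence $(Q_ie)(y,b)$ and $(Re)(b)$ are jointly $C^\kappa$ in $(e,y,b)$.

*Step 2: monic polynomials.* Let $\bar P\in A$ be the Taylor polynomial of $\bar E$. Let $\mathcal I\subset\mathbb R\{P-\bar P,y\}$ be generated by the minors $\Delta_l(P,y)$. By (5), the algebra $\mathbb R\{y\}/I(\bar P)^2$ has dimension at most $\nu$. By the Weierstrass preparation theorem, a basis of it generates $\mathbb R\{P-\bar P,y\}/\mathcal I^2$ as a module over $\mathbb R\{P-\bar P\}$.

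Multiplication by $y_i$ acts on these generators through a matrix that is nilpotent at $\bar P$. Its characteristic polynomial, evaluated at $y_i$, lies in $\mathcal I^2$ by the Cayley–Hamilton theorem. Multiplying by a power of $y_i$, we obtain near $(\bar P,0)$

$$y_i^\nu+\sum_{j<\nu}b_{ij}(P)y_i^j=\sum_{l,l'}c_{ill'}(P,y)\,\Delta_l\Delta_{l'}, \tag{7}$$

with analytic coefficients and $b(\bar P)=0$.

*Step 3: removing the remainder.* For $(T,e)$ near $(\bar P,0)$, the implicit function theorem solves

$$P=T+(Re)(b(P))$$

by a $C^\kappa$-map $P(T,e)\in A$ with $P(T,0)=T$. For this $P$, (6) and (7) give

$$(T+e)(y)=P(y)+\sum_{l,l'}\Delta_l\Delta_{l'}\,\sigma_{ll'}(T,e,y). \tag{8}$$

The maps $\sigma_{ll'}$ take values in $\mathbb R^{1+p}$, are $C^\kappa$, and vanish for $e=0$.

*Step 4: Tougeron's substitution.* For $u=(\eta,\lambda)\in\mathbb R^m\times\mathbb R^p$ put

$$\Psi(P,y,u)=\big(g_P(y+\eta),\ (1+\lambda_j)h_{P,j}(y+\eta),\ j=1,\dots,p\big).$$

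Then $\Psi=P(y)+\Gamma_P(y)u+S[u,u]$, where the bilinear map $S$ depends polynomially on $(P,y,u)$. Cramer's rule gives polynomial matrices $C_l(P,y)$ with $\Gamma_PC_l=\Delta_l\,\mathrm{Id}$. Substitute

$$u=\sum_l\Delta_lu_l,\qquad u_l=\sum_{l'}C_{l'}\xi_{ll'},\qquad \xi_{ll'}\in\mathbb R^{1+p}.$$

Then $\Psi$ equals the right-hand side of (8) provided that

$$\xi_{ll'}+S[u_l,u_{l'}]=\sigma_{ll'}\quad\text{for all }l,l'.$$

The derivative of the left-hand side with respect to $\xi$ is the identity at $\xi=0$. Solving, we obtain $C^\kappa$-maps $\eta(T,e,y)$ and $\lambda(T,e,y)$, vanishing for $e=0$, with

$$(T+e)(y)=\Psi(P(T,e),y,\eta,\lambda). \tag{9}$$

Choose an open neighborhood $\mathcal W$ of $(\bar P,0)$ and $\varepsilon>0$ such that, for $(T,e)\in\mathcal W$ and $|y|<\varepsilon$, these maps have bounded derivatives, $D_TP$ is invertible, and

$$|\eta|<\varepsilon,\qquad \|D_y\eta\|<\tfrac12,\qquad |\lambda_j|<\tfrac12.$$

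We also require that (7) holds at $P(T,e)$ for $|y|<2\varepsilon$.

*Step 5: inserting the data.* Let $V=\{|y|<\delta\}$ with $\delta<\varepsilon$ small. Let $\chi$ be a cutoff equal to $1$ for $|y|\le1$ and supported in $|y|\le2$. Let $T(E)\in A$ be the Taylor polynomial of $E$, and put

$$e(E)=\chi(\cdot/\delta)\,(E-T(E)).$$

Both maps are bounded and linear in $E$, and $T(E)+e(E)=E$ on $V$. Derivatives of order $j\le d$ of $\bar E-\bar P$ are $o(|y|^{d-j})$. So $\|e(\bar E)\|_{C^d}\to0$ as $\delta\to0$. For small $\delta$ we therefore have $(T(E),e(E))\in\mathcal W$ for $E$ near $\bar E$.

Write $P_E$ and $\eta_E$ for the resulting maps, put $z_0=\eta_{\bar E}(0)$, and define

$$\varphi(E,y)=\tfrac4\delta\big(y+\eta_E(y)-z_0\big),\qquad a(E)(z)=P_E\big(z_0+\tfrac\delta4z\big).$$

The map $y\mapsto y+\eta_E(y)$ is a diffeomorphism on $V$ whose image contains the open ball of radius $\delta/2$ about $\eta_E(0)$. This gives N1 for $E$ near $\bar E$. Next, N2 follows from (9), and N3 from (7). Finally, a direction $E'$ as in N4 has $T(E')=G$ and $e(E')=0$. So N4 follows from the invertibility of $D_TP$. □

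We fix $r_0:=d+\kappa$ and $r_0\le r\le\infty$. For $F\in C^r$, the map $x\mapsto F_x\in C^d(B,\mathbb R^{1+p})$ is of class $C^\kappa$.

### 3.3 Universal sets and their stratifications

For $1\le i\le s\le n+1$, let $\mathcal M_{s,i}$ be the set of $(P_1,\dots,P_s,z)\in A^s\times\mathbb R^m$ such that $|z|<1$, $h_{P_i}(z)\ge0$, and

$$g_{P_i}(z)\le g_{P_l}(z')\quad\text{whenever } 1\le l\le s,\ |z'|<1,\ h_{P_l}(z')\ge0.$$

It is semialgebraic by the Tarski–Seidenberg theorem. It is contained in the closed semialgebraic set

$$\mathcal G_{s,i}=\{(P_1,\dots,P_s,z)\mid |z|\le1,\ \operatorname{rank}\Gamma_{P_i}(z)\le p\}.$$

We use the existence of Lipschitz stratifications ([21], see also [19]) in the following form.

**(LS)** *Given finitely many semialgebraic subsets of $\mathbb R^N$, there is a finite partition of $\mathbb R^N$ into connected smooth submanifolds (strata) such that each given set is a union of strata. Moreover, every tangent vector to a stratum extends to a compactly supported Lipschitz vector field on $\mathbb R^N$ that is tangent to all strata.*

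We call such fields *admissible*. To deduce (LS) from the statement for compact sets, identify $\mathbb R^N$ semialgebraically with the open unit ball. Stratify the closed ball compatibly with the given sets and the sphere. Prescribe the given vector at its base point and zero on all strata of lower dimension. Extend this field from skeleton to skeleton by [20, Proposition 1.5], and multiply by a cutoff.

We fix once and for all:

- a stratification $\mathcal S_{s,i}$ of $A^s\times\mathbb R^m$ as in (LS), compatible with $\mathcal M_{s,i}$;
- a stratification $\mathcal T_s$ of $A^s$ as in (LS), over each stratum of which all pairs $(\mathcal G_{s,i},\mathcal M_{s,i})$ are topologically trivial.

The latter exists by Hardt's theorem [1, Theorem 9.3.2], which gives such trivializations over the members of a finite semialgebraic partition of $A^s$.

Let $\Theta$ be a $C^1$-map into a space stratified as in (LS). It is *transversal at $w$* if it is transversal there to the stratum containing $\Theta(w)$. Equivalently, there is a matrix $X=(X_1,\dots,X_q)$ of admissible fields such that

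$$\Lambda=\big(D\Theta(w),\,-X(\Theta(w))\big)$$

is surjective. Hence transversality is an open condition on the 1-jet, and on a compact set a single $X$ suffices.

**Lemma 3.4** *Let $W$ be compact and convex, let $\Theta_t(w)$ be $C^2$ near $[0,1]\times W$, and let $\Lambda$ be surjective on $[0,1]\times W$. For continuous $c^0:[0,1]\to\mathbb R^q$ define*

$$\begin{pmatrix}v_t(w)\\ c_t(w)\end{pmatrix}=-\Lambda^T(\Lambda\Lambda^T)^{-1}\big(\partial_t\Theta_t(w)-X(\Theta_t(w))\,c^0(t)\big). \tag{10}$$

*Then $v$ is continuous and uniformly Lipschitz in $w$. Along every integral curve $w(t)$ of $v$ in $W$, the point $\Theta_t(w(t))$ stays in one stratum.*

*If $c^0=0$, then $v_t$ vanishes wherever $\partial_t\Theta_t$ does, and*

$$\|v_t\|_{\rm Lip}\le\mathrm{const}\cdot\|\partial_t\Theta_t\|_{C^1(W)}.$$

*The constant depends only on $X$ and on bounds for $D\Theta_t$, $D^2\Theta_t$ and $(\Lambda\Lambda^T)^{-1}$.*

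*Proof* The regularity and the estimate follow directly from (10). The curve $\theta(t)=\Theta_t(w(t))$ solves

$$\dot\theta=X(\theta)\gamma(t),\qquad \gamma(t)=c_t(w(t))+c^0(t).$$

This equation has unique solutions. It can also be solved locally within each stratum, because $X$ is tangent to the strata. So the set of times at which $\theta(t)$ lies in a given stratum is open. These sets partition an interval, hence only one is nonempty. □

**Lemma 3.5** *Let $\Omega\subset\mathbb R^n$, and let $P:[0,1]\times\Omega\to A^s$ be continuous. Suppose that each path $P(\cdot,x)$ stays in one stratum of $\mathcal T_s$, and that the fibres of $\mathcal G_{s,i}$ over the points $P(0,x)$ are finite. Then the sets*

$$Z_t=\{(x,z)\mid (P(t,x),z)\in\mathcal M_{s,i}\},\qquad t=0,1,$$

*are related by a homeomorphism that preserves $x$. It is the identity over those $x$ for which $P(\cdot,x)$ is constant.*

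*Proof* By triviality, the fibres of $\mathcal G_{s,i}$ along $P(\cdot,x)$ form finitely many disjoint continuous branches $z(t)$. Each lies entirely inside or entirely outside $\mathcal M_{s,i}$. Following the branches gives a bijection $Z_0\to Z_1$.

Let $(x^l,z^l)\to(x,z)$ in $Z_0$, with branches $z^l(t)$ and $z(t)$. Take $\varepsilon>0$ so small that distinct branches over $x$ are always more than $2\varepsilon$ apart. The set $\mathcal G_{s,i}$ is closed and $|z^l(t)|\le1$. By compactness, for large $l$ and all $t$, the point $z^l(t)$ is within $\varepsilon$ of some branch over $x$. By continuity this branch does not depend on $t$, and at $t=0$ it is the branch through $z$. Thus $z^l(1)\to z(1)$. Reversing time proves continuity of the inverse. □

### 3.4 Charts for the feasible set

For a continuous weight $\mu>0$ on $\mathbb R^{n+m}$ put

$$\|G\|_\mu=\sup_w\ \mu(w)\max_{|\gamma|\le r_0}|\partial^\gamma G(w)|.$$

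The sets $\{F'\mid\|F'-F\|_\mu\le1\}$ are $C^r_s$-neighborhoods of $F$. We call a set $\mathcal N$ of data *open over* $\Omega\subset\mathbb R^n$ if with each $F$ it contains such a set, the supremum being taken over $\overline\Omega\times\mathbb R^m$ only.

**Definition 3.1** (*Chart*) A chart of level $c\in\mathbb R\cup\{\infty\}$ consists of

- an open ball $\Omega\subset\mathbb R^n$ of radius at most 1, and a set $\mathcal N$ open over $\Omega$;
- normal forms $(V_i,a_i,\varphi_i)$, $i=1,\dots,s$, as in Lemma 3.3, with $0\le s\le n+1$, with common $B$ and $\mathcal U$, and with disjoint balls $3V_i\subset B$.

For $F\in\mathcal N$ and $x\in\Omega$ we require $F_x\in\mathcal U$, and we put

$$a^F(x)=(a_1(F_x),\dots,a_s(F_x)),\qquad \Theta_i^F(x,y)=(a^F(x),\varphi_i(F_x,y)).$$

For all these $F$ and $x$ we further require:

C1: Every $y\in\operatorname{Argmin}L(x)$ with $g(x,y)\le c$ lies in some $\frac14V_i$.

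C2: For $y\in V_i$, we have $(x,y)\in M(F)$ if and only if $\Theta_i^F(x,y)\in\mathcal M_{s,i}$.

**Lemma 3.6** *Let $\bar F\in\mathcal O$ be as in Lemma 3.2. For all $\bar x$ and all finite $c$ there is a chart of level $c$ with $\bar x\in\Omega$ and $\bar F\in\mathcal N$. If $\bar F\in\mathcal O_*$, the same holds for $c=\infty$.*

*Proof* Let $c$ be finite and $K(\bar x)=\{\bar y_1,\dots,\bar y_s\}$. Increase $c$ so that $\bar g(\bar x,\bar y_i)<c$ for all $i$. By (3) there is a closed ball $B$ such that $\bar F$ satisfies, for $|x-\bar x|\le1$,

$$\min\{c-g,h_1,\dots,h_p\}(x,y)<0\quad\text{for all }y\notin\operatorname{int}B. \tag{11}$$

Apply Lemma 3.3 to $\bar E=\bar F_{\bar x}$ at each $\bar y_i$. Choose the balls $3V_i\subset B$ disjoint and so small that $\bar g(\bar x,\cdot)<c$ on them.

We claim that the following holds for $E=(g,h)$ near $\bar E$. Every minimizer $y\in\operatorname{int}B$ of $g$ on $B\cap\{h\ge0\}$ with $g(y)\le c$ satisfies

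$$y\in\tfrac14V_i\quad\text{and}\quad|\varphi_i(E,y)|<1\qquad\text{for some }i. \tag{12}$$

Otherwise there are counterexamples $E^l\to\bar E$, $y^l\to y^*$. The limit $y^*$ is a g.c. point of $L(\bar x)$ with value at most $c$. Let $z$ be strictly feasible for $L(\bar x)$. If $z\in B$, then $z$ is feasible for $E^l$ for large $l$, so $\bar g(\bar x,y^*)\le\bar g(\bar x,z)$. If $z\notin B$, the same inequality follows from (11). Hence $y^*=\bar y_i$ for some $i$, and $\varphi_i(E^l,y^l)\to0$. This contradiction proves the claim.

Shrink $\mathcal U$ so that the claim holds on it, and so that $g<c$ on all $V_i$ for $E\in\mathcal U$. Let $\Omega$ be a small ball about $\bar x$. Let $\mathcal N$ consist of all $F$ that satisfy (11) and $F_x\in\mathcal U$ for $x\in\overline\Omega$. Then C1 holds.

If $y\in V_i$ minimizes $L(x)$, then (12), N1 and N2 give $\Theta_i^F(x,y)\in\mathcal M_{s,i}$. Conversely, let $\Theta_i^F(x,y)\in\mathcal M_{s,i}$. Then $y$ is feasible with value below $c$. By (11), $L(x)$ has a minimizer $y'$, and $y'$ satisfies (12). The definition of $\mathcal M_{s,i}$ gives $g(x,y)\le g(x,y')$. This proves C2.

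Finally, let $\bar F\in\mathcal O_*$. Either alternative in (4) gives a finite $c_0$ that bounds the values of all minimizers from above, for $x$ in a small ball and for data in a set open over that ball. Restricted accordingly, a chart of level $c_0$ has level $\infty$. □

A chart is *transversal for $F$ at $x$* if $F\in\mathcal N$, $x\in\Omega$, the map $a^F$ is transversal to $\mathcal T_s$ at $x$, and every $\Theta_i^F$ is transversal to $\mathcal S_{s,i}$ on $\{x\}\times\frac34V_i$. By Sect. 3.3, this property persists in the following uniform sense.

**(P)** *There are a closed ball $C\subset\Omega$ centred at $x$, a set $\mathcal N'\subset\mathcal N$ open over $\Omega$ and containing $F$, and fixed admissible fields, such that the matrices $\Lambda$ of $a^{F'}$ and $\Theta_i^{F'}$ are surjective on $C$ and $C\times\frac34V_i$, respectively, for all $F'\in\mathcal N'$. The bounds in Lemma 3.4 are uniform in $F'\in\mathcal N'$.*

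## 4 Main results

The following notion takes the place of simplicity in [13].

**Definition 4.1** (*Polynomial reducibility*) The problem $U$ is polynomially reducible at $\bar w\in\overline M$ if there are $i\le s\le n+1$ and a $C^2$-map $\Theta(x,y)=(a(x),\varphi(x,y))$ near $\bar w$ such that $D_y\varphi(\bar w)$ is nonsingular, $\Theta$ is transversal to $\mathcal S_{s,i}$ at $\bar w$, and

$$M=\Theta^{-1}(\mathcal M_{s,i})\quad\text{near }\bar w.$$

Let $\mathcal F$ be the set of $F\in\mathcal O_*$ that have a transversal chart of level $\infty$ at every $x\in\mathbb R^n$.

**Theorem 4.1** (Polynomial reducibility is generic) *Let $n,m,p$ be arbitrary and $r_0(n,m,p)\le r\le\infty$.*

(a) *For a $C^r_s$-generic subset of $\mathcal O$, the problem $U$ is polynomially reducible at every point of $\overline M$.*

(b) *The set $\mathcal F$ is $C^r_s$-open and $C^r_s$-dense in $\mathcal O_*$. For $F\in\mathcal F$, the problem $U$ is polynomially reducible at every point of $\overline M$.*

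*Proof* Suppose that $F$ has a transversal chart of level $c$ at $\bar x$. Let $\bar w=(\bar x,\bar y)\in\overline M$ with $g(\bar w)<c$. By C1, $\bar y$ lies in some $\frac14V_i$. By C2, the map $\Theta_i^F$ satisfies Definition 4.1.

Let $\mathcal F(j,c)$ be the set of data having a transversal chart of level $c$ at every $x$ with $|x|\le j$. It is open by (P) and compactness. We show that it is dense in $\mathcal O$ for finite $c$, and dense in $\mathcal O_*$ for $c=\infty$.

Consider first a single chart and $F\in\mathcal N$. Choose a compactly supported cutoff $\beta(x)$ equal to $1$ on $\Omega$, and cutoffs $\chi_i(y)$ equal to $1$ on $2V_i$ and supported in $3V_i$. Let $\bar y_i$ be the centre of $V_i$. For small $G\in A^s$ put

$$F^G(x,y)=F(x,y)+\beta(x)\sum_i\chi_i(y)\,G_i(y-\bar y_i).$$

By N4, the derivative of $a^{F^G}(x)$ with respect to $G$ is invertible. By N1, so is the derivative of $\Theta_i^{F^G}(x,y)$ with respect to $(G,y)$. Both maps are thus $C^\kappa$-submersions, and $\kappa>n+m$. By the parametric transversality theorem [8, Chap. 3], there are arbitrarily small $G$ such that the chart is transversal for $F^G$ at all $x\in\Omega$. The perturbations have fixed compact support, so $F^G\to F$ in $C^r_s$ as $G\to0$.

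Now start with data as in Lemma 3.2. By Lemma 3.6, the ball $|x|\le j$ is covered by compact subsets of finitely many chart domains. Perturb in these charts one after another. By (P), sufficiently small perturbations preserve the transversality already achieved on the compact subsets. This proves density.

Part (a) follows by taking $\mathcal O\cap\bigcap_j\mathcal F(j,j)$. The set $\mathcal F=\mathcal O_*\cap\bigcap_j\mathcal F(j,\infty)$ is dense in $\mathcal O_*$ by the Baire property.

For openness, let $F\in\mathcal F$. Cover each shell $j\le|x|\le j+1$, $j\ge0$, by the interiors of finitely many balls from (P). This gives a sequence of charts of level $\infty$ and associated sets

$$(\Omega_\alpha,\,C_\alpha,\,\mathcal N'_\alpha),\qquad\alpha=1,2,\dots, \tag{13}$$

such that the interiors of the $C_\alpha$ cover $\mathbb R^n$. The family $(\overline\Omega_\alpha)$ is locally finite, since the radii are at most 1. So a single continuous weight dominates, on each $\overline\Omega_\alpha\times\mathbb R^m$, the weight belonging to $F$ and $\mathcal N'_\alpha$. Hence $\mathcal O_*\cap\bigcap_\alpha\mathcal N'_\alpha$ is a neighborhood of $F$, and it is contained in $\mathcal F$. □

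Transversality leaves only finitely many possibilities for the local shape of $M$.

**Theorem 4.2** (Finitely many local models) *There are finite lists $\mathcal L_1,\mathcal L_2$ of semialgebraic subsets of $\mathbb R^{n+m}$, depending only on $(n,m,p)$, with the following properties.*

(a) *Let $U$ be polynomially reducible at $\bar w\in\overline M$. Then a germ of a bi-Lipschitz homeomorphism $(\mathbb R^{n+m},\bar w)\to(\mathbb R^{n+m},0)$ maps $M$ onto a member of $\mathcal L_1$.*

(b) *Let $F\in\mathcal F$ and $\bar x\in\mathbb R^n$. Then there are $Y\in\mathcal L_2$, a bi-Lipschitz homeomorphism $\psi:(\Omega,\bar x)\to(\Omega',0)$ between open subsets of $\mathbb R^n$, and a homeomorphism*

$$H:M\cap\pi^{-1}(\Omega)\to Y\cap\pi^{-1}(\Omega')\quad\text{with}\quad\pi\circ H=\psi\circ\pi.$$

*Proof* (a) For a stratum $S$ of some $\mathcal S_{s,i}$, consider the affine maps on $\mathbb R^{n+m}$ that send $0$ into $S$ and are transversal at $0$. If there are any, they form a fibre bundle over the connected manifold $S$. The fibre is the product of a vector space with a space of surjective matrices, so the bundle has at most two components. Choose one map $\Theta^*$ in each component. Let $\mathcal L_1$ consist of the finitely many sets $(\Theta^*)^{-1}(\mathcal M_{s,i})$.

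Let $\bar w=0$, let $\Theta$ be as in Definition 4.1, and let $S$ be the stratum containing $\Theta(0)$. Join $\Theta$ linearly to its affine part. Then join the latter to one of the $\Theta^*$ by a smooth path in the bundle. On each of these two paths $\Theta_t$, we have $\Theta_t(0)\in S$, and $\Theta_t$ is transversal at $0$.

Choose admissible fields $X$ that span the tangent space of $S$ at $\Theta_t(0)$ for all $t$. Then $\Lambda$ is surjective for all $t$ on a small ball $W$ about $0$. Let $c^0(t)$ be the least norm solution of

$$X(\Theta_t(0))\,c^0(t)=\partial_t\Theta_t(0).$$

It is continuous because the matrix has constant rank. The field (10) now satisfies $v_t(0)=0$. By Gronwall's inequality, its flow exists near $0$ for all $t\in[0,1]$ and is bi-Lipschitz. By Lemma 3.4, it carries $\Theta_0^{-1}(\mathcal M_{s,i})$ onto $\Theta_1^{-1}(\mathcal M_{s,i})$. Composing the two flows proves (a).

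(b) Take a transversal chart of level $\infty$ at $\bar x$. By C1, C2 and N1, the maps $(x,y)\mapsto(x,\varphi_i(F_x,y))$ identify the part of $M$ over the chart domain with the topological disjoint union of the sets

$$\{(x,z)\mid(a^F(x),z)\in\mathcal M_{s,i}\},\qquad i=1,\dots,s. \tag{14}$$

Apply the construction in (a) to $a^F$ and $\mathcal T_s$, with $\bar x=0$. It gives a path $a_t$ from $a^F$ to one of finitely many affine maps $a^*$, and a bi-Lipschitz flow $\psi_t$ such that $a_t(\psi_t(x))$ stays in one stratum. By N3, Lemma 3.5 applies to $P(t,x)=a_t(\psi_t(x))$. This proves (b) with $\psi=\psi_1$ and

$$Y=\bigcup_{i=1}^s\{(x,\,z+(3i,0,\dots,0))\mid(a^*(x),z)\in\mathcal M_{s,i}\}.$$

For $s=0$ we take $Y=\emptyset$. □

Next we compare the feasible sets of nearby problems globally. Stratifications coming from different charts need not agree on overlaps, so we change the data in one chart at a time.

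**Theorem 4.3** (Global Lipschitz stability) *For every $F\in\mathcal F$ there is a continuous weight $\mu>0$ with the following property. Let $F',F''\in C^r$ satisfy $\|F'-F\|_\mu\le\frac14$ and $\|F''-F\|_\mu\le\frac14$.*

(a) *There is a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^{n+m}$ with*

$$\Phi(M(F'))=M(F''),\qquad\|\Phi-\mathrm{id}\|_{\rm Lip}\le\|F'-F''\|_\mu.$$

(b) *There are a bi-Lipschitz homeomorphism $\psi$ of $\mathbb R^n$ and a homeomorphism $H:M(F')\to M(F'')$ with*

$$\pi\circ H=\psi\circ\pi,\qquad\|\psi-\mathrm{id}\|_{\rm Lip}\le\|F'-F''\|_\mu.$$

*Proof* Take the charts (13), with balls $B_\alpha$, and a smooth partition of unity $\beta_\alpha(x)$ with $\operatorname{supp}\beta_\alpha\subset\operatorname{int}C_\alpha$. Put $G=F''-F'$, $\varepsilon=\|G\|_\mu\le\frac12$, and

$$F^{\alpha,t}=F'+(\beta_1+\dots+\beta_{\alpha-1}+t\beta_\alpha)\,G,\qquad t\in[0,1].$$

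If $\mu$ is large enough on $\overline\Omega_\alpha\times\mathbb R^m$, then $F^{\alpha,t}\in\mathcal N'_\alpha$ for all $t$ and all $F',F''$ under consideration.

*Step 1: one chart, part* (a). Fix $\alpha$. Apply Lemma 3.4 with $c^0=0$ to $\Theta_t=\Theta_i^{F^{\alpha,t}}$ on $C_\alpha\times\frac34V_i$. The derivative $\partial_t\Theta_t(x,y)$ is the derivative of the normal form maps in the direction $\beta_\alpha(x)G_x$. Thus $v_t$ vanishes for $x\notin\operatorname{supp}\beta_\alpha$. By (P) and the derivative bounds in Lemma 3.3,

$$\|v_t\|_{\rm Lip}\le\mathrm{const}_\alpha\,\|G\|_{C^{r_0}(C_\alpha\times B_\alpha)}. \tag{15}$$

Multiply $v_t$ by a cutoff in $y$ that equals $1$ on $\frac12V_i$ and is supported in the interior of $\frac34V_i$. Extend by zero and sum over $i$. The resulting field on $\mathbb R^{n+m}$ satisfies (15) with another constant. Let $\Phi_\alpha$ be its time-one map.

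We show that along each integral curve $w(t)=(x(t),y(t))$, the truth of $w(t)\in M(F^{\alpha,t})$ is locally constant in $t$. Outside $\operatorname{supp}\beta_\alpha\times\mathbb R^m$, both the curve and the lower level problem are constant. All other curves remain in $\operatorname{supp}\beta_\alpha\times\mathbb R^m$. For these, at a time $t_0$ there are two cases.

- If $y(t_0)\in\frac14V_i$ for some $i$, the cutoff equals $1$ near $y(t_0)$. The assertion follows from Lemma 3.4 and C2.
- Otherwise $y(t)$ avoids all $\frac14V_i$ for $t$ near $t_0$. Then $w(t)\notin M(F^{\alpha,t})$ by C1, since the chart has level $\infty$.

Hence $\Phi_\alpha(M(F^{\alpha,0}))=M(F^{\alpha,1})$.

*Step 2: one chart, part* (b). Apply Lemma 3.4 with $c^0=0$ to $a^{F^{\alpha,t}}$ on $C_\alpha$. The resulting field is supported in $\operatorname{supp}\beta_\alpha$ and satisfies an estimate of the form (15). Let $\psi_{\alpha,t}$ be its flow and $\psi_\alpha=\psi_{\alpha,1}$.

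Use Lemma 3.5 with $P(t,x)=a^{F^{\alpha,t}}(\psi_{\alpha,t}(x))$, together with the identification (14). Over $\Omega_\alpha$ this gives a homeomorphism from $M(F^{\alpha,0})$ to $M(F^{\alpha,1})$ that covers $\psi_\alpha$. It is the identity over the complement of $\operatorname{supp}\beta_\alpha$. So it extends by the identity to a homeomorphism $H_\alpha$ of the whole sets. If $s=0$, all maps in Steps 1 and 2 are identities.

*Step 3: composition.* By (15) and Gronwall's inequality, a sufficiently large $\mu$ on $C_\alpha\times B_\alpha$ ensures

$$\|\Phi_\alpha-\mathrm{id}\|_{\rm Lip}\le2^{-\alpha-1}\varepsilon,\qquad \|\psi_\alpha-\mathrm{id}\|_{\rm Lip}\le2^{-\alpha-1}\varepsilon.$$

By local finiteness, one continuous weight meets all the requirements. The quantity $1+\|\cdot-\mathrm{id}\|_{\rm Lip}$ is submultiplicative under composition. Therefore

$$\|\Phi_\alpha\circ\dots\circ\Phi_1-\mathrm{id}\|_{\rm Lip}\le e^{\varepsilon/2}-1\le\varepsilon\le\tfrac12,$$

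and the same bound holds for $\psi_\alpha\circ\dots\circ\psi_1$.

In particular, these compositions move points by at most $\frac12$. So over each bounded set of parameters $x$, the compositions of the $\Phi_\alpha$, of the $\psi_\alpha$ and of the $H_\alpha$ become stationary, and $F^{\alpha,1}=F''$ for large $\alpha$. Let $\Phi,\psi,H$ be the limits. The maps $\Phi$ and $\psi$ differ from the identity by contractions, so they are bi-Lipschitz homeomorphisms. The remaining assertions are local in $x$. They follow from Steps 1 and 2, since $F^{1,0}=F'$ and $F^{\alpha,1}=F^{\alpha+1,0}$. □

*Remark 4.1* In the situation of Theorem 4.3, part (a) gives, for every upper level objective $f$ with Lipschitz constant $\ell$,

$$\inf_{M(F'')}f\ \le\ \inf_{M(F')}f+\ell\,\|F'-F''\|_\mu,$$

and the same with $F'$ and $F''$ interchanged. So a finite optimal value of $U$ depends Lipschitz continuously on the lower level data near $F\in\mathcal F$, although $\operatorname{Argmin}L(x)$ may jump as a function of $x$. Part (b) shows that the number of lower level solutions is preserved up to a bi-Lipschitz change of $x$. By Example 2.2, $\Phi$ cannot in general be chosen as a $C^1$-diffeomorphism, even on a smaller dense set of data. □

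The reduction also yields a counterpart of the optimality criteria in [13, Theorem 4.3]. It requires no genericity of $f$.

**Theorem 4.4** (Error bound and first-order optimality) *Let $U$ be polynomially reducible at $\bar w\in M$, with map $\Theta$ and model $\mathcal M=\mathcal M_{s,i}$. Then*

$$\operatorname{dist}(w,M)\le\mathrm{const}\cdot\operatorname{dist}(\Theta(w),\mathcal M)\quad\text{for }w\text{ near }\bar w.$$

*If $f\in C^1$ and $\bar w$ is a local minimizer of $U$, then*

$$Df(\bar w)+\zeta^TD\Theta(\bar w)=0$$

*for some $\zeta$ in the limiting normal cone to $\overline{\mathcal M}$ at $\Theta(\bar w)$.*

*Proof* For $w$ near $\bar w$ and $\theta\in\mathcal M$ near $\Theta(\bar w)$, put

$$\Theta_t=\Theta+(1-t)(\theta-\Theta(w)).$$

Lemma 3.4 applies with $c^0=0$ on a fixed small ball about $\bar w$, with uniform constants. The integral curve starting at $w$ has length at most $\mathrm{const}\cdot|\theta-\Theta(w)|$, so it stays in that ball. Since $\Theta_0(w)=\theta\in\mathcal M$ and $\Theta_1=\Theta$, it ends in $M$. Taking the infimum over $\theta$ proves the error bound.

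Consequently, a local minimizer $\bar w$ of $U$ is an unconstrained local minimizer of $f+\rho\operatorname{dist}(\Theta(\cdot),\overline{\mathcal M})$ for large $\rho$. Limiting subgradients of the distance function at a point of a closed set are limiting normals to that set. Fermat's rule and the chain rule now give $\zeta$, see [22, Example 8.53, Theorems 10.1 and 10.6]. □

## 5 Towards explicit lists of local models

The absence of a smooth classification of all singularities does not conflict with Theorem 4.2. For fixed $(n,m,p)$, Lemmas 3.2 and 3.3 confine the relevant singularities to one finite-dimensional semialgebraic family. Continuous moduli, such as those in Example 2.2, do occur in this family. Within a Lipschitz stratum they do not change the bi-Lipschitz type.

We have determined neither the lists $\mathcal L_1,\mathcal L_2$ nor the least possible $r_0$. For $n=1$, the description in [13] remains more explicit and needs only $C^3$-data. The next case is $n=2$, where Example 2.2 does not decide whether $C^1$-stability is dense.

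Two questions about Theorem 4.3 also remain open here. We have not shown that $\Phi$ can be chosen to preserve the fibres of $\pi$, or that $H$ can be chosen Lipschitz. Nor have we determined how far condition (4) can be weakened.
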